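\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\hs}{\mathcal{H}}
\newcommand{\Rf}{\mathsf{Rf}}
\newcommand{\Rs}{\mathsf{Rs}}
\newcommand{\Rr}{\mathsf{Rr}}
\newcommand{\Mid}{\mathsf{Mid}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\loc}{\mathit{loc}}
\newcommand{\tg}{\mathit{tag}}
\newcommand{\fuel}{\mathit{fuel}}

\newdefinition{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newproof{proof}{Proof}
\newdefinition{remark}[definition]{Remark}
\newdefinition{example}[definition]{Example}

\begin{document}

\begin{frontmatter}
\title{A Dichotomy for Robust Reachability\\ under Hard Polynomial Equations}
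\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The best robust approximation of safe reachability depends on the \emph{hard constraints}, the part of a hybrid system that perturbations must leave exact. Moggi, Farjudian, Duracz and Taha asked whether this approximation is computable. We determine which rational polynomial equations can be declared hard without losing computability. We work with compact systems on $\Real^n$, where guards and bounds are always soft, and where constant rates, resets and signed copies, with rational offsets, can always be declared hard.

First, the approximation is computable when every further hard equation is strictly contracting in the maximum norm. In particular, safety of bounded stopwatch automata over unbounded time is decidable up to an arbitrarily small enlargement of the guards, invariants, initial and bad sets, with exact rates and updates.

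Second, every other system of rational polynomial flow or jump equations yields a hard constraint for which robust reachability is $\Pi^0_2$-complete. This happens for the average $x^+=(x+y)/2$, and for some exponentially stable linear flows. Thus the general question has a negative answer, and it is decidable on which side a system of equations falls.
\end{abstract}
\end{frontmatter}

\section*{Introduction}

A state of a hybrid system is \emph{robustly reachable} when it can be reached, or approached, however small the perturbations of the system are required to be. Robustness is the standard remedy for the undecidability of reachability. If all the dynamics is subject to noise, then the noise absorbs the rounding errors of a finite abstraction, and robust safety is semi-decidable \cite{Fra99,AB01,Col07}.

Noise on all the dynamics is often too much. A stored value that may drift at rate $\delta$ eventually becomes arbitrary, for every $\delta>0$. Then no property that relies on a parameter, a stopped clock or a conserved sum can be verified. Moggi, Farjudian, Duracz and Taha \cite{MFDT18} therefore separate \textbf{hard} constraints, which every perturbation must respect, from \textbf{soft} ones. For each compact hard constraint they define the best robust approximation $\Rs^\Box$ of safe reachability. They propose that modeling languages should let the user mark constraints as hard, and they ask whether $\Rs^\Box$ is computable. The two issues meet in one question:
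\begin{center}
which equations can a language allow to be hard, if $\Rs^\Box$ is to be computable?
\end{center}
The usual argument gives no answer, because a hard equation leaves no noise to absorb a rounding error.

\subsection*{Contributions}

We answer the question for all systems of polynomial equations with rational coefficients, which we call \emph{laws}. We assume that the systems analysed are compact, that guards and bounds are soft, and that the language can always declare hard the \textbf{rigid} equations $\dot x=c$, $x^+=c$ and $x^+=\pm y+c$, with $c$ rational. A law can be applied to any variables, up to signs and rational offsets. We call a law \textbf{benign} when each of its equations is rigid or strictly contracting in the maximum norm (Def~\ref{def-benign}). This property is decidable, and Thm~\ref{thm-main} shows that it is the exact boundary.

The first contribution is that robust reachability is computable when all hard laws are benign. The soft part of the dynamics is arbitrary, time is unbounded, and Zeno behaviors are allowed. As a special case, safety of bounded linear hybrid automata with rigid updates is decidable up to an enlargement of their state predicates, with no noise in rates or updates (Cor~\ref{cor-lha}).

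The second contribution is that each law that is not benign yields a fixed compact hard constraint for which $\Rs^\Box$ is not computable. The membership problem is $\Pi^0_2$-complete, so neither robust safety nor its failure is semi-decidable. This requires no sensitivity to initial conditions, since exact averaging is enough.

\subsection*{Related Work}

The notions of safe reachability, hard constraint and best robust approximation are those of \cite{MFDT18}. Later work in that framework \cite{FM23,BF26} treats non-compact state spaces. We know of no published answer to the computability question. The closest results, and the sources of our tools, are the following.
\begin{itemize}
\item \cite{Fra99,AB01,Col07,Rat14} obtain semi-decidability from noise in the dynamics, and \cite{BB23,Bla26} refine this to complexity bounds. In our terms, they concern the case where no equation is hard.
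\item \cite{Pur00,DDMR08} decide robust safety of timed automata under enlarged guards, and \cite{HMP92} introduces the rounding of their delays. Stopwatches make exact reachability undecidable \cite{HKPV98}, and identifying nearby trajectories does not restore decidability for rectangular automata \cite{HR00}. \cite{ASTY06} obtains regular behaviors from observations of finite precision in discrete time. Our systems may switch at arbitrary real times.
\item The invariants of Sec~\ref{sec-benign} rest on the Shapley--Folkman lemma \cite{Sta69}. The idea of keeping at most $n$ terms of a long vector sum unrounded comes from B\'ar\'any and Grinberg \cite{BG81}.
\item Sec~\ref{sec-hard} simulates integer matrices by averages, a device from the theory of probabilistic automata \cite{Tur69,Paz71}. Classifying languages of constraints, rather than single instances, follows Schaefer \cite{Sch78}.
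\end{itemize}

\subsection*{Summary}

\begin{itemize}
\item Sec~\ref{sec-prelim} fixes notation and states the standard results that we use.
\item Sec~\ref{sec-laws} defines hard constraints over a set of laws, and states the dichotomy.
\item Sec~\ref{sec-benign} proves computability for benign laws.
\item Sec~\ref{sec-hard} proves $\Pi^0_2$-completeness for all other laws.
\item Sec~\ref{sec-ex} applies the results to linear hybrid automata, clocks and mechanics.
\end{itemize}
Two proofs are deferred to \ref{sec-proofs}.

\section{Mathematical preliminaries}\label{sec-prelim}

We write $\|\cdot\|$ for the maximum norm, $X_\delta$ for the closed $\delta$-neighborhood of $X$, and $X+Y$ for the Minkowski sum. Polyhedra and boxes are closed, and boxes and polytopes are bounded. Semialgebraic sets are defined over $\Rat$. The next definition is taken from \cite{MFDT18}.

\begin{definition}
A \textbf{hybrid system} (HS) on $\Real^n$ is a pair $\hs=(F,G)$ of subsets of $\Real^n\times\Real^n$. It has a \textbf{transition} from $x$ to $y$ in two cases:
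\begin{itemize}
\item $(x,y)\in G$, which is a \emph{jump};
\item there is a continuous $\xi:[0,d]\to\Real^n$ from $x$ to $y$, with $d>0$, that is $C^1$ on $(0,d)$ and satisfies $(\xi(t),\dot\xi(t))\in F$ there, which is a \emph{flow}.
\end{itemize}
A \emph{run} is a finite sequence of consecutive transitions. The set $\Rf(\hs,I)$ consists of the end points of runs from $I$. The \textbf{safe} reachable set $\Rs(\hs,I)$ is the least closed set that contains $I$ and is closed under transitions. The \textbf{support} of $\hs$ is the union of the domain of $F$ and the domain and range of $G$. A HS \textbf{refines} another if both of its relations are included in those of the other.
\end{definition}

A \textbf{name} of a compact set is a decreasing sequence of finite unions of rational boxes whose intersection is that set. A map on tuples of compact sets is \textbf{computable} if a Turing machine transforms names of the arguments into a name of the value. This is the usual notion for compact sets ordered by reverse inclusion. From a name of $X$ one can semi-decide that a rational point is not in $X$.

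Besides Gronwall's inequality and the comparison theorem for scalar differential inequalities, we use the following facts.
\begin{itemize}
\item \textbf{Tarski.} The first-order theory of the real field is decidable.
\item \textbf{Shapley--Folkman.} Let $T_0,\dots,T_n\subseteq\Real^n$ be finite and non-empty. Every point of $\conv(T_0+\dots+T_n)$ is a sum $z_0+\dots+z_n$ with $z_j\in\conv T_j$ for all $j$, and $z_j\in T_j$ for at least one $j$.
\item \textbf{Nagumo.} Let $X(t,w)$ be a polynomial vector field such that $\pm X_i\le0$ on each face $w_i=\pm\gamma$ of the cube $\|w\|\le\gamma$, for $t\in[0,h]$. Then the solutions that start in the cube exist on $[0,h]$ and stay in it.
\end{itemize}

\section{Hard Constraints and Robust Reachability}\label{sec-laws}

\begin{definition}
A \textbf{rigid term} is an expression $c$ or $\pm x_i+c$ with $c\in\Rat$. A \textbf{law} is a polynomial map $f:\Real^k\to\Real^m$ with rational coefficients, of one of two kinds.
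\begin{itemize}
\item A \textbf{jump law} computes $m$ outputs from $k$ inputs. An \textbf{instance} chooses distinct variables $x_{i_1},\dots,x_{i_m}$ and rigid terms $t_1,\dots,t_k$. It gives $x_{i_j}$ the right-hand side $f_j(t_1,\dots,t_k)$.
\item A \textbf{flow law} has $m\le k$, and stands for the system $\dot z_j=f_j(z)$, $j\le m$, with inputs $z_{m+1},\dots,z_k$. An \textbf{instance} makes the same choices, subject to $t_j=\sigma_jx_{i_j}+c_j$ for $j\le m$, where $\sigma_j=\pm1$. It gives $x_{i_j}$ the right-hand side $\sigma_jf_j(t_1,\dots,t_k)$.
\end{itemize}
\end{definition}

\begin{definition}
Let $\Sigma$ be a set of laws. A \textbf{flow mode} over $\Sigma$ is a relation
\[\{(x,\phi(x)+u)\mid x\in\Real^n,\ u\in P\},\]
where $P\subseteq\Real^n$ is a non-empty rational polyhedron of \emph{offsets}. Some components of $\phi$ are given by instances of flow laws in $\Sigma$, which define disjoint sets of variables. The remaining components are rational constants. A \textbf{jump mode} is defined likewise from jump laws, and its remaining components are rigid terms.

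A \textbf{hard constraint} over $\Sigma$ is a HS $\hs_0=(F_0,G_0)$, where $F_0$ is a finite union of flow modes and $G_0$ is a finite union of jump modes.
\end{definition}

\begin{remark}
When $P$ is a point, all equations of the mode are exact. When $P$ does not restrict $u_i$, the variable $x_i$ is soft in that mode. Other choices express constraints such as $\dot x\ge0$ or $\dot x+\dot y=0$. A mode never restricts the current state, so guards and bounds are always soft.
\end{remark}

\begin{definition}
Fix a hard constraint $\hs_0$. For a compact HS $\hs=(F,G)$ and $\delta\ge0$, let $\hs^\delta=(F_\delta\cap F_0,\,G_\delta\cap G_0)$. The \textbf{robust reachability} map sends $\hs$ and a compact set $I$ to the compact set
\[\Rr(\hs,I)=\bigcap_{\delta>0}\Rs(\hs^\delta,I_\delta).\]
\end{definition}

In \cite{MFDT18} the hard constraint is compact. To match that setting, take a box $B\subseteq\Real^{2n}$, and let $\hs_B=(F_0\cap B,G_0\cap B)$, with support $S_0$. The map $\Rs^\Box$ for $\hs_B$ takes a closed HS refining $\hs_B$ and a closed subset of $S_0$.

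\begin{proposition}\label{prop-link}
If $\hs$ refines $\hs_B$, its relations lie in the interior of $B$, and $I\subseteq S_0$, then $\Rs^\Box(\hs,I)=\Rr(\hs,I)$.
\end{proposition}
\begin{proof}
By \cite{MFDT18}, $\Rs^\Box(\hs,I)$ is the intersection of the values of $\Rs$ at the arguments way-below $(\hs,I)$. Among the closed subsets of a compact metric space, those way-below a set are its closed neighborhoods. Hence $\Rs^\Box(\hs,I)$ is the intersection of the sets $\Rs(\hs^\delta,I_\delta\cap S_0)$, for $\delta$ so small that $F_\delta,G_\delta\subseteq B$. For such $\delta$ no transition of $\hs^\delta$ starts outside the closed set $S_0$. Therefore $\Rs(\hs^\delta,I_\delta)=I_\delta\cup\Rs(\hs^\delta,I_\delta\cap S_0)$, and the claim follows as $\delta\to0$.\qed
\end{proof}

Call a run \textbf{simple} if each of its flows solves $\dot x=\phi(x)+u$ for one flow mode and one offset $u$. Since guards are soft, simple runs determine $\Rr$.

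\begin{proposition}\label{prop-simple}
For every hard constraint the following hold.
\begin{enumerate}
\item $\Rr(\hs,I)=\bigcap_{\delta>0}\overline{E_\delta}$, where $E_\delta$ is the set of end points of the simple runs of $\hs^\delta$ from $I_\delta$.
\item For compact semialgebraic $\hs$ and $I$, and rational $x_*$, the problem whether $x_*\in\Rr(\hs,I)$ is in $\Pi^0_2$.
\end{enumerate}
\end{proposition}
\begin{proof}See \ref{sec-proofs}.\end{proof}

\begin{definition}\label{def-benign}
A component $f_j$ of a jump law is \textbf{rigid} if it is a rigid term. It is \textbf{contracting} if $f_j(z)=\sum_la_lz_l+c$ with $\sum_l|a_l|<1$.

A component $f_j$ of a flow law is \textbf{rigid} if it is constant. It is \textbf{contracting} if
\[z_j-z'_j=\|z-z'\|>0\implies f_j(z)<f_j(z').\]
A law is \textbf{benign} if each of its components is rigid or contracting.
\end{definition}

By Tarski's theorem it is decidable whether a law is benign.

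\begin{theorem}[Dichotomy]\label{thm-main}
Let $\Sigma$ be a set of laws.
\begin{enumerate}
\item If every law in $\Sigma$ is benign, then $\Rr$ is computable for every hard constraint over $\Sigma$, uniformly in the hard constraint.
\item Otherwise, there are a hard constraint $\hs_0$ over $\Sigma$ and a rational box $B$ for which the following problem is $\Pi^0_2$-complete. Given rational points $x_0\in S_0$ and $x_*$, and a compact semialgebraic $\hs$ that refines $\hs_0$ and lies in the interior of $B$, decide whether $x_*\in\Rr(\hs,\{x_0\})$.

In particular, $\Rr$ is not computable for $\hs_0$, and $\Rs^\Box$ is not computable for the compact HS $\hs_B$.
\end{enumerate}
\end{theorem}

\section{Computability for Benign Laws}\label{sec-benign}

In this section $\hs_0$ is a hard constraint over benign laws. Part 1 of Thm~\ref{thm-main} follows from an effective construction of invariants.

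\begin{theorem}\label{thm-inv}
Let $\hs=(F,G)$, where $F$, $G$ and $I$ are finite unions of rational polytopes, and let $\delta\in(0,1]$ be rational. One can compute a finite union $K$ of rational polytopes that is closed under the transitions of $\hs^0=(F\cap F_0,G\cap G_0)$ and satisfies
\[I\subseteq K\subseteq\Rf(\hs^\delta,I_\delta)_\delta.\]
\end{theorem}

We build a finite graph on a lattice, whose edges satisfy the rigid equations exactly. Its paths are easy to follow by runs. The converse is the difficulty: a run may contain arbitrarily many short flows, and the rounding errors in a rigid variable do not decay. We overcome it by representing a state as a convex combination of several reachable lattice points.

\subsection{The finite graph}

Substituting rigid terms does not increase distances, and in a flow instance $t_j$ changes by exactly as much as $x_{i_j}$. Hence each component of the map $\phi$ of a mode is again rigid or contracting. We count constants as rigid, and move the constant terms of rigid components into $P$. Then
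\[\phi(x)=Mx+\chi(x),\]
where $Mx$ collects the rigid components and $\chi$ the contracting ones, each being zero in the other coordinates. The matrix $M$ is integral and does not increase the norm. For flow modes $M=0$.

Let $D$ be a rational box that contains the $3$-neighborhood of the domains of $F$ and $G$. Let the integer $L$ be a Lipschitz constant on $D$ for all the maps $\chi$, and let the integer $V$ bound the norms of the velocities in $F$. Put $\gamma=\delta/(L+3)$. Choose a rational $\epsilon\in(0,\gamma]$ such that, for all $x,x'\in D$ and all contracting components,
\begin{align}
|\chi_i(x)-\chi_i(x')|&\le\gamma-\epsilon&&\text{in jump modes, if }\|x-x'\|\le\gamma,\label{eq-jump}\\
\chi_i(x)-\chi_i(x')&\le-2\epsilon&&\text{in flow modes, if }x_i-x'_i=\|x-x'\|=\gamma.\label{eq-flow}
\end{align}
Such an $\epsilon$ exists by compactness, and can be found by Tarski's theorem. Next choose a time step $h=1/N$, with $N$ a positive integer, so that
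\begin{equation}\label{eq-r}
(L+1)(n+2)\,r\le\epsilon,\qquad\text{where }r=2(V+2)h.
\end{equation}

There is an integer $\Delta>0$ such that, for each mode and each cube $Q$ of the grid $h\Int^n$, the vertices of $P\cap Q$ lie in $W=(h/\Delta)\Int^n$. Indeed, write $P=\{u\mid Au\le b\}$ with $A$ and $b$ integral. By Cramer's rule it suffices that $\Delta$ is a multiple of all non-zero determinants formed by $n$ rows of $A$ and of the identity matrix. Put $\Lambda=hW$, so that $h\Int^n\subseteq W\subseteq\Lambda$.

\begin{definition}
A pair $(x,y)$ \textbf{fits} a mode if $y=\phi(x)+u+e$, where $u\in P$, $\|e\|\le\epsilon$, and $e$ vanishes in the rigid coordinates. The graph has vertex set $\Lambda$ and the following edges:
\begin{itemize}
\item $s\to s'$, when $(s,s')\in G_\epsilon$ fits a jump mode;
\item $s\to s+hv$, when $v\in W$ and $(s,v)\in F_\epsilon$ fits a flow mode.
\end{itemize}
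Let $R$ be the set of vertices reachable from $\Lambda\cap I_\epsilon$.
\end{definition}

There are finitely many edges, and they can be listed. So $R$ is finite and computable.

\begin{lemma}\label{lem-track}
Every point of $R$ is within $\gamma$ of a point of $\Rf(\hs^\delta,I_\delta)$.
\end{lemma}
\begin{proof}
We use induction along a path. Its first vertex lies in $I_\delta$. Suppose that $x\in\Rf(\hs^\delta,I_\delta)$ and $\|x-s\|\le\gamma$.

For a jump edge to $s'=\phi(s)+u+e$, let $y=\phi(x)+u$. Then
\[y-s'=M(x-s)+\chi(x)-\chi(s)-e.\]
The rigid coordinates of this vector are at most $\gamma$ in absolute value, and so are the others by (\ref{eq-jump}). Thus $\|y-s'\|\le\gamma$. Moreover $(x,y)\in G_{\epsilon+\gamma}\cap G_0$, so it is a jump of $\hs^\delta$.

For a flow edge with $v=\chi(s)+u+e$, let $\zeta$ solve $\dot\zeta=\chi(\zeta)+u$ with $\zeta(0)=x$. The difference $w(t)=\zeta(t)-s-tv$ satisfies
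\[\dot w=\bigl[\chi(s+tv+w)-\chi(s+tv)\bigr]+\bigl[\chi(s+tv)-\chi(s)-e\bigr].\]
For $t\le h$ and $\|w\|\le\gamma$ we have $\|tv\|\le r$, and all arguments of $\chi$ lie in $D$. The second bracket then has norm at most $Lr+\epsilon\le2\epsilon$. Both brackets vanish in the rigid coordinates. By (\ref{eq-flow}) and Nagumo's theorem, $\|w\|\le\gamma$ on $[0,h]$. Consequently $\|\zeta-s\|\le\gamma+r$ and $\|\dot\zeta-v\|\le L\gamma+2\epsilon$. So $(\zeta,\dot\zeta)$ stays within $(L+3)\gamma=\delta$ of $F$. Hence $\zeta$ is a flow of $\hs^\delta$, and it ends within $\gamma$ of $s+hv$.\qed
\end{proof}

\subsection{The invariant}

\begin{definition}
A \textbf{cluster} is a sum $S_1+\dots+S_n$ of $n$ non-empty subsets of $\Lambda$, each of diameter at most $r$. Let $K$ be the union of the convex hulls of the clusters included in $R$.
\end{definition}

A cluster has diameter at most $nr$. By translating its summands we may assume $0\in S_j$ for $j\ge2$. For clusters included in $R$ this leaves finitely many candidates, so $K$ is a computable finite union of rational polytopes.

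Each transition will add one summand to a cluster. The next lemma removes one, which is why the error does not grow with the length of a run.

\begin{lemma}\label{lem-absorb}
Let $S$ be a cluster, let $C\subseteq\Lambda$ be non-empty of diameter at most $r$, and let $M$ be an integral matrix that does not increase the norm. If $MS+C\subseteq R$, then $Mx+b\in K$ for all $x\in\conv S$ and $b\in\conv C$.
\end{lemma}
\begin{proof}
Put $T_0=C$ and $T_j=MS_j$. These are subsets of $\Lambda$ of diameter at most $r$, and $Mx+b\in\conv(T_0+\dots+T_n)$. By Shapley--Folkman there are $j$ and $z_j\in T_j$ such that $Mx+b$ lies in the convex hull of $S'=\{z_j\}+\sum_{l\ne j}T_l$. Merging $z_j$ into one of the other summands shows that $S'$ is a cluster. Finally, $S'\subseteq MS+C\subseteq R$.\qed
\end{proof}

\begin{lemma}\label{lem-round}
For every mode, every $x$ and every $u\in P$, the point $\chi(x)+u$ lies in the convex hull of a set $C\subseteq W$ of diameter at most $2h$, whose elements have the form $\chi(x)+u'+e$ with $u'\in P$, $\|e\|\le h$, and $e$ zero in the rigid coordinates.
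\end{lemma}
\begin{proof}
Let $U$ be the vertex set of $P\cap Q$, for a grid cube $Q$ that contains $u$. Let $U'$ consist of the vectors obtained by rounding each coordinate of $\chi(x)$ up or down to a multiple of $h$, where zero coordinates stay zero. Take $C=U+U'$.\qed
\end{proof}

\begin{proof}[of Thm~\ref{thm-inv}]
A point of $I$ lies in a cube of the grid $h\Int^n$. The corners of this cube form a cluster included in $\Lambda\cap I_\epsilon$, so $I\subseteq K$. Every point of $K$ is within $nr\le\gamma$ of $R$, so Lemma~\ref{lem-track} gives the upper inclusion. It remains to show that $K$ is closed under the transitions of $\hs^0$. Let $x\in\conv S$ for a cluster $S\subseteq R$.

\emph{Jumps.} Let $(x,y)\in G\cap G_0$. For some mode, $y=Mx+b$ with $b=\chi(x)+u$. Take $C$ from Lemma~\ref{lem-round}, and let $s\in S$ and $c=\chi(x)+u'+e\in C$. Then
\[Ms+c=\phi(s)+u'+\bigl(e+\chi(x)-\chi(s)\bigr).\]
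The last term vanishes in the rigid coordinates and has norm at most $h+Lnr$. Also, $(s,Ms+c)$ is within $nr+2h$ of $(x,y)$. Both bounds are at most $\epsilon$ by (\ref{eq-r}), so $s\to Ms+c$ is an edge. Thus $MS+C\subseteq R$, and $y\in K$ by Lemma~\ref{lem-absorb}.

\emph{Flows.} Let $\xi:[0,d]\to\Real^n$ be a flow of $\hs^0$ from $x$. By subdividing it we may assume $d\le h$, and then $\|\xi(t)-x\|\le r$. For each $t\in(0,d)$ we have $\dot\xi(t)=\chi(\xi(t))+u$, for a mode and an offset that may depend on $t$. Let $C_t$ be the set given by Lemma~\ref{lem-round}.

Let $s\in S$ and $v\in C_t$. The pair $(s,v)$ is within $(n+1)r\le\epsilon$ of $(\xi(t),\dot\xi(t))\in F$. As above, it fits the mode, with an error of norm at most $h+L(n+1)r\le\epsilon$. So $s\to s+hv$ is an edge. Therefore
\[S+C\subseteq R,\qquad\text{where }C=\{0\}\cup\bigcup_{t\in(0,d)}hC_t.\]
The elements of $C$ lie in $\Lambda$ and have norm at most $(V+2)h$. Hence $C$ is finite, of diameter at most $r$. The polytope $\conv C$ contains $0$ and every $h\dot\xi(t)$. As $d\le h$, it contains $\int_0^d\dot\xi=\xi(d)-x$. Lemma~\ref{lem-absorb}, with $M$ the identity, gives $\xi(d)\in K$.\qed
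\end{proof}

\begin{proof}[of Thm~\ref{thm-main}, part 1]
Given names of $F$, $G$ and $I$, let $\delta_j=2^{-j}$. Apply Thm~\ref{thm-inv}, with parameter $\delta_j$, to the $\delta_j$-neighborhoods of their $j$-th terms. The resulting set $K_j$ is closed, contains $I_{\delta_j}$, and is closed under the transitions of $\hs^{\delta_j}$. Hence $\Rr(\hs,I)\subseteq K_j$.

Fix $\delta>0$. By compactness, for large $j$ the $2\delta_j$-neighborhoods of the $j$-th terms are included in $F_\delta$, $G_\delta$ and $I_\delta$. Then $K_j\subseteq\Rs(\hs^\delta,I_\delta)_{\delta_j}$. It follows that $\bigcap_j(K_j)_{\delta_j}=\Rr(\hs,I)$. To obtain a name, cover $K_j$ by the grid cubes of side $\delta_j$ that meet it, and take successive intersections.\qed
\end{proof}

\section{Hardness for All Other Laws}\label{sec-hard}

Fix a law $f$ that is not benign. We show that it can compute midpoints \emph{from below}: the result can be arbitrarily accurate, and no small perturbation makes it too large. We then show that this one operation suffices for $\Pi^0_2$-hardness.

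\subsection{Normal forms}

Let $p$ be a rational point, and let $\sigma$ be a vector of signs, acting coordinatewise. We may replace a jump law by $z\mapsto f(p+\sigma z)-f(p)$, and a flow law by the law with components $\sigma_j(f_j(p+\sigma z)-f_j(p))$. We may also renumber the equations. Every mode over the new law is a mode over the old one, with translated offsets.

\begin{lemma}\label{lem-normal}
After these replacements, $f(0)=0$ and one of the following holds.
\begin{description}
\item[JE.] $f$ is a jump law, and $\sum_j\partial_jf_1(0)>1$.
\item[JN.] $f$ is a jump law, and $f_1$ is a convex combination of its arguments, with at least two non-zero weights.
\item[FE.] $f$ is a flow law, and $\sum_j\partial_jf_1(0)>0$.
\item[FN.] $f$ is a flow law, and $f_1$ is non-decreasing in $z_2,\dots,z_k$. Moreover $f_1(x,y,\dots,y)=\psi(y-x)$, for a strictly increasing polynomial $\psi$ with $\psi(0)=0$.
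\end{description}
\end{lemma}
\begin{proof}See \ref{sec-proofs}.\end{proof}

We refer to JE and FE as the \emph{expanding} cases, and to JN and FN as the \emph{neutral} ones.

\subsection{Programs as hybrid systems}

A \emph{program} is a finite directed graph of \emph{locations}. Each edge carries a polyhedral guard and an assignment. Some locations carry a polyhedral guard and a differential equation, which may be followed for any duration while the guard holds. Assignments and equations are modes over $\{f\}$ with a single offset. Variables that are not mentioned keep their values, and unused outputs of $f$ go to scratch variables. There is one exception, the \emph{soft} assignment $\fuel:=\fuel/2$, whose mode leaves the new value of $\fuel$ unrestricted.

All our programs use the same variables and the same finite list of modes, which depend only on $f$. There are at most two flow modes. When there are two, some variable has rate $-1$ in one and rate $0$ in the other.

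Add two variables, $\loc$ and $\tg$, with rate $0$ in the flow modes. The $i$-th jump mode sets $\tg:=i$ and leaves the new value of $\loc$ unrestricted. These modes form the hard constraint $\hs_0$.

To turn a program into a HS $\hs$, identify its locations with distinct rationals in $[0,1]$. An edge contributes the pairs of its mode that satisfy the guard and take $\loc$ from the source to the target. For the soft assignment we also require $\fuel^+=\fuel/2$. A location with an equation contributes the pairs of its mode that satisfy the guard and have that value of $\loc$. Finally, intersect both relations with a cube $B'$ centered at $0$, to be fixed below. Then $\hs$ is compact and semialgebraic, and it refines $\hs_0$.

\begin{lemma}\label{lem-prog}
Let $2\delta$ be less than the least distance between locations. A run of $\hs^\delta$ that starts with $\loc$ within $\delta$ of a location follows the program from that location. All equations and assignments hold exactly, except that the soft one gives $|\fuel^+-\fuel/2|\le3\delta/2$. Whenever a guard applies, the state is within $\delta$ of it.
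\end{lemma}
\begin{proof}
A jump of $\hs^\delta$ is within $\delta$ of a pair contributed by some edge. The value of $\loc$ forces this edge to leave the current location. The new value of $\tg$ is an integer, so the jump uses the mode of that edge. During a flow $\loc$ is constant, and the rates $-1$ and $0$ tell the flow modes apart. The two estimates follow from the distance $\delta$ to a pair of $\hs$.\qed
\end{proof}

We call such runs \emph{$\delta$-executions}, and we call unperturbed executions \emph{exact}.

\subsection{Midpoints from below}

\begin{lemma}\label{lem-mid}
There are $\delta_0>0$ and a subprogram $o:=\Mid(a,b)$, which changes only $o$ and scratch variables, with the following properties.
\begin{enumerate}
\item For $\delta\le\delta_0$, every completed $\delta$-execution gives $o\le(a+b)/2$.
\item For $a,b\in[-2,2]$ and $\eta>0$, some exact execution gives $o\ge(a+b)/2-\eta$. The values that it writes, and its velocities, are bounded by a constant that depends only on $f$.
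\end{enumerate}
\end{lemma}
\begin{proof}
The constants $\kappa$, $\tau$ and $\rho$ below are positive rationals. We take $\delta_0$ smaller than $1/2$, $\tau$ and $\rho$. A step that is \emph{repeated} may be executed any finite number of times.

\emph{Neutral cases.} The subprogram is
\[x:=a-3;\quad y:=b+3;\quad\text{guard }y-x\ge1;\quad\text{repeat \textsf{Mix}};\quad o:=x.\]
After the guard we have $x\le y$, and hence
\begin{equation}\label{eq-mix}
x+y\le a+b,\qquad x\le(a+b)/2.
\end{equation}
For property 1 it suffices that \textsf{Mix} preserves (\ref{eq-mix}).

In case JN, substitute $y$ for an argument of $f_1$ of least non-zero weight, and $x$ for the others. This gives $\lambda x+(1-\lambda)y$ with $1/2\le\lambda<1$. Let \textsf{Mix} be
\[(x,y):=(\lambda x+(1-\lambda)y,\ \lambda y+(1-\lambda)x).\]
It preserves $x+y$ and multiplies $y-x$ by $2\lambda-1\in[0,1)$. Both properties follow.

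In case FN, let $\kappa$ bound $\|f\|$ on $[-8,8]^k$, and choose $\tau$ with $2\tau\psi(v)\le v/2$ on $[0,14]$. The step \textsf{Mix} uses scratch vectors $Z,Z'\in\Real^k$ and a clock $\theta$. Under the guard $x,y\in[-6,6]$ it sets
\[Z:=(x,y,\dots,y),\qquad Z':=(-y,-x,\dots,-x),\qquad\theta:=0.\]
Then, under the guards $\theta\le\tau$ and $Z,Z'\in[-7,7]^k$, it follows $\dot\theta=1$ and
\begin{align*}
\dot Z_1&=f_1(Z),&\dot Z_j&=f_j(Z)-\kappa,\\
\dot Z'_1&=f_1(Z'),&\dot Z'_j&=f_j(Z')+\kappa\qquad(2\le j\le m).
\end{align*}
Finally it sets $x:=Z_1$ and $y:=-Z'_1$.

In a $\delta$-execution, the choice of $\kappa$ gives $Z_j\le y$ and $Z'_j\ge-x$ for $j\ge2$ throughout the flow. Let $v=y-x$. By monotonicity of $f_1$,
\[\dot Z_1\le\psi\bigl(v-(Z_1-x)\bigr),\qquad\dot Z'_1\ge\psi\bigl(v-(Z'_1+y)\bigr).\]
Let $\beta$ solve $\dot\beta=\psi(v-\beta)$ with $\beta(0)=0$. It stays between $0$ and $v$. By comparison, the new values of $x$ and $y$ are at most $x+\beta$ and $y-\beta$. So $x+y$ does not increase. The flow lasts at most $2\tau$, and $v\le14$, so $\beta\le\max(v,0)/2$. Thus the new $x$ is at most $\max(x,(x+y)/2)$, and (\ref{eq-mix}) is preserved.

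An exact step of small duration $t$ changes $(x,y)$ by $t(\psi(v),-\psi(v))+O(t^2)$, uniformly on $[-6,6]^2$. As $t\to0$, repeated steps therefore converge, on bounded time intervals, to the solution of $\dot x=\psi(y-x)=-\dot y$. This solution stays in $[-5,5]^2$, and both of its coordinates tend to $(a+b)/2$. Property 2 follows.

\emph{Expanding cases.} We first construct a step \textsf{Amp} that updates $x$ under the guard $|x|\le\rho$, such that
\begin{itemize}
\item in a $\delta$-execution, a non-positive $x$ stays non-positive;
\item an exact execution can perform $x:=q(x)$, where $q$ is continuous and $q(x)>x$ on $(0,\rho]$.
\end{itemize}
In case JE, the step is $x:=q(x)$ with $q(x)=f_1(x,\dots,x)$. As $q(0)=0$ and $q'(0)>1$, it suffices to choose $\rho$ with $q'>1$ on $[-2\rho,2\rho]$.

In case FE, the step sets $Z:=(x,\dots,x)$ and $\theta:=0$. It then follows $\dot\theta=1$ and $\dot Z_j=f_j(Z)$, $j\le m$, under the guard $\theta\le\tau$. Finally it sets $x:=Z_1$. Let $\Phi_t(x)$ be the result for duration $t$. Then $\Phi_t(0)=0$ and
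\[\Phi_t'(0)=1+t\sum_j\partial_jf_1(0)+O(t^2).\]
Choose $\tau$ so that $\Phi'_t(0)>1$ for $0<t\le2\tau$. Then choose $\rho$ so that $\Phi_t$ is defined and increasing on $[-2\rho,2\rho]$ for all $t\le2\tau$, and $q=\Phi_\tau$ satisfies $q(x)>x$ on $(0,\rho]$.

In both cases the subprogram sets $o:=-3$, and then executes, for $w=a$ and for $w=b$,
\[x:=w+3;\quad\text{follow }\dot x=-1,\ \dot o=\tfrac12;\quad\text{repeat \textsf{Amp}};\quad\text{guard }x\ge\rho.\]
Let $t_a$ and $t_b$ be the durations of the two displayed flows. The result is $o=-3+(t_a+t_b)/2$. A $\delta$-execution passes the last guard only if $x>0$. Then $x$ was positive at the end of the flow, so $t_w<w+3$. This proves property 1.

For property 2, assume $\eta<\min(\rho,1)$ and take $t_w=w+3-\eta$. The iterates of $\eta$ under $q$ increase until they reach or pass $\rho$, because $q$ has no fixed point in $(0,\rho]$. So the execution completes, with $o=(a+b)/2-\eta$.\qed
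\end{proof}

\subsection{The reduction}

A \emph{counter graph} is a finite directed graph with an initial vertex. Its edges act on three integer counters, which are initially $0$. An edge is labelled $c_i:=c_i\pm1$, \textsf{assert} $c_i=0$, \textsf{skip} or \textsf{mark}. A finite path from the initial vertex is \emph{valid} if all its assertions are true.

\begin{lemma}\label{lem-counter}
It is $\Pi^0_2$-hard to decide whether the valid paths of a counter graph have unboundedly many marks.
\end{lemma}
\begin{proof}
Given a Turing machine, build a deterministic two-counter machine \cite{Min67} that runs it on the inputs $0,1,2,\dots$ in turn, and executes \textsf{mark} after each halt. There are infinitely many marks exactly when the Turing machine is total, and totality is $\Pi^0_2$-complete.

Replace the branch $c_i=0$ of a test by an assertion. Replace the branch $c_i>0$ by two loops. The first, taken at least once, decrements $c_i$ and increments $c_3$, and is followed by \textsf{assert} $c_i=0$. The second increments $c_i$ and decrements $c_3$, and is followed by \textsf{assert} $c_3=0$. Starting from $c_3=0$, a valid path can traverse both loops exactly when $c_i>0$, and it restores the counters. So the valid paths follow the computation of the machine.\qed
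\end{proof}

\begin{proof}[of Thm~\ref{thm-main}, part 2]
Membership in $\Pi^0_2$ is Prop~\ref{prop-simple}. For hardness we reduce from Lemma~\ref{lem-counter}.

\emph{Scores.} Let the \emph{score} of a path be $1-\sum c_i^2$, where the sum ranges over its assertions and uses the value of the asserted counter at that moment. A valid path has score $1$, and any other path has score at most $0$. To a path of length $l$ associate
\[\alpha=4^{-l}\,(1,\ c_1,c_2,c_3,\ c_1^2,c_2^2,c_3^2,\ \text{score})\in\Rat^8.\]
Since $(c\pm1)^2=c^2\pm2c+1$, appending an edge replaces $\alpha$ by $A\alpha/4$, for an integer matrix $A$ that depends only on the label. The absolute values in each row of $A$ sum to at most $4$. Thus $\|\alpha\|\le1$, and each new coordinate is the mean of four terms of the form $0$ or $\pm\alpha_j$.

\emph{The program.} It has an accumulator $s$ and registers $r_j^\pm$, for $j\le8$, which approximate $s\pm\alpha_j$ from below. In its main location it has two options. It can \emph{exit} under the guard $s\ge1$, resetting all program variables to $0$ and moving to a final location. Or it can perform a \emph{round}, as follows.
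\begin{enumerate}
\item Set $\fuel:=1$ and $r_j^\pm:=s\pm\alpha_j$, for the constant vector $\alpha$ of the empty path.
\item Follow any path of the counter graph, without checking assertions. At each edge, each new number $s\pm\alpha_j$ is a mean of four numbers among $s$ and the old $s\pm\alpha_i$. Compute it from $s$ and the registers by three calls of $\Mid$, using temporary variables. When all sixteen are done, copy them to the registers. At each mark, also execute $\fuel:=\fuel/2$.
\item Under the guard $\fuel=0$, set $s:=r_8^+$ and return to the main location.
\end{enumerate}
The variables and modes do not depend on the counter graph. By Lemma~\ref{lem-mid}, every $\delta$-execution with $\delta\le\delta_0$ satisfies $r_j^\pm\le s\pm\alpha_j$ after each edge. So a round that follows an invalid path does not increase $s$.

Let $x_0$ be the state at the main location with all other variables $0$, and let $x_*$ be the state after the exit. We claim that $x_*\in\Rr(\hs,\{x_0\})$ exactly when the valid paths have unboundedly many marks.

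\emph{Unboundedly many marks.} Given $\delta>0$, take a valid path with $\nu$ marks, where $2^{-\nu}\le\delta$, and let $l$ be its length. From any $s\in[0,1)$, follow this path by an exact execution in which the calls of $\Mid$ lose at most $4^{-l}/2$ in total. This is possible because their arguments stay in $[-2,2]$. At the end $\fuel=2^{-\nu}$, so the jump that closes the round is within $\delta$ of a jump of $\hs$. The round increases $s$ by an amount between $4^{-l}/2$ and $1$. After finitely many such rounds the program can exit.

All values and velocities in these executions are bounded by a constant that depends only on $f$. We fix $B'$ large enough to contain them, and take for $B$ a rational box with $B'$ in its interior. Then $x_0\in S_0$, and $x_*\in\Rf(\hs^\delta,\{x_0\})$ for every $\delta>0$.

\emph{At most $\nu_0$ marks on valid paths.} Take $\delta\le\delta_0$ small enough for Lemma~\ref{lem-prog}, with $4\delta<2^{-\nu_0}$. Consider a run of $\hs^\delta$ from $\{x_0\}_\delta$. By induction, after $\nu$ marks in a round we have $\fuel\ge2^{-\nu}-3\delta$. Closing the round requires $\fuel\le\delta$, and hence $\nu>\nu_0$. So every completed round follows an invalid path. Therefore $s\le\delta$ throughout the run, and the exit is never taken. Thus $\loc$ stays at distance more than $\delta$ from the final location, and $x_*\notin\Rr(\hs,\{x_0\})$ by Prop~\ref{prop-simple}.

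This proves $\Pi^0_2$-completeness. Names of compact semialgebraic sets can be computed by Tarski's theorem. If $\Rr$ were computable, the problem would therefore be in $\Pi^0_1$, which is impossible. By Prop~\ref{prop-link} the same holds for $\Rs^\Box$.\qed
\end{proof}

\section{Applications and Examples}\label{sec-ex}

\subsection{Linear hybrid automata}

Hard equations change the answer even in the simplest case. Let $F=[0,1]\times\{0\}$, $G=\emptyset$ and $I=\{1/2\}$. If $\dot x=0$ is hard, then $\Rr(\hs,I)=I$. If it is soft, then $\Rr(\hs,I)=[0,1]$. So an analysis with noisy rates cannot keep the value of a stopped stopwatch.

A \emph{bounded linear hybrid automaton with rigid updates} $\mathcal A$ has finitely many locations. Each has four rational polytopes: an invariant, a set of rates, an initial set and a bad set. Each edge has a rational polytope as its guard, and an update $x^+\in Mx+P$, where the components of $Mx$ are rigid terms and $P$ is a rational polytope. Bounded stopwatch automata with closed guards are a special case. Let $\mathcal A_\delta$ be obtained by replacing invariants, guards, initial and bad sets by their $\delta$-neighborhoods. Rates and updates are unchanged.

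\begin{corollary}\label{cor-lha}
Given such an $\mathcal A$ and a rational $\delta\in(0,1]$, one can compute one of the following:
\begin{itemize}
\item an inductive invariant of $\mathcal A$, made of finitely many polytopes, that contains the initial states and no bad state;
\item a run of $\mathcal A_\delta$ from an initial state to a bad state.
\end{itemize}
If the sets of rates and offsets are boxes, then distinguishing ``$\mathcal A$ is unsafe'' from ``$\mathcal A_\delta$ is safe'' is PSPACE-complete, with numbers written in binary.
\end{corollary}
\begin{proof}
Carry out the construction of Sec~\ref{sec-benign} with one copy of $\Lambda$ for each location. Each edge of the graph must fit the mode of the location or edge of $\mathcal A$ that it approximates. The proof that $K$ is invariant is unchanged. All components are rigid, so we can take $L=0$ and $\epsilon=\delta/3$, and every path of the graph is itself a run of $\mathcal A_\delta$. If $K$ contains a bad state of $\mathcal A$, then $R$ contains a bad state of $\mathcal A_\delta$.

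For boxes, $\Delta$ can be the product of the denominators of their end points. The vertices then have polynomial size, and edges are recognized by linear programming. So one can decide in polynomial space whether $R$ contains a bad state of $\mathcal A_\delta$. For hardness, take $\delta=1/3$ and variables of rate $0$ that are reset to, and compared with, $0$ and $1$. They simulate a linear bounded automaton.\qed
\end{proof}

\subsection{Exact time}

Add a clock $t$ to a compact HS on $\Real^n$, and restrict it to an interval $[0,T]$. Declare only $\dot t=1$ and $t^+=t$ hard. These equations are rigid, so robust reachability from $\{0\}\times I$ is computable. This gives a computable robust version of the safe evolution map of \cite{MFDT18} on bounded time intervals, for every compact HS on $\Real^n$. It keeps time exact even across infinitely many jumps.

\subsection{Linear laws and mechanics}

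A linear flow law $\dot z=Az$ is benign exactly when every non-zero row satisfies $a_{jj}+\sum_{l\ne j}|a_{jl}|<0$. The table gives further examples.
\begin{center}
\begin{tabular}{l|l|l}
&jump laws&flow laws\\\hline
benign&$x^+=1-y$&$\dot x=-x^3$\\
&$x^+=x/2+y/3$&$\dot x=y-2x$\\\hline
neutral&$x^+=(x+y)/2$&$\dot x=(y-x)^3$\\
&&$\dot x=y-x,\ \dot y=-y$\\\hline
expanding&$x^+=x+y$&$\dot x=x$\\
&any non-affine law&$\dot x=v,\ \dot v=-1$
\end{tabular}
\end{center}
The second neutral flow is exponentially stable, so stability does not make a law benign. For the average, the HS $\hs_B$ of Thm~\ref{thm-main} has no flows, and its jump relation is a finite union of rational polytopes.

The dichotomy classifies languages. A particular hard constraint may use a law that is not benign and still have a computable $\Rr$. For a bouncing ball with height $x$ and velocity $v$, declare $\dot x=v$ and $x^+=x$ hard, and leave the forces and the impact law soft. In the coordinates $x$ and $y=v+2x$, the variable $y$ is soft and the hard flow equation is $\dot x=y-2x$, which is benign. The map $\Rr$ commutes with invertible linear changes of coordinates, because all norms on $\Real^n$ are equivalent. So it is computable for this hard constraint.

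\section*{Conclusions and Future Work}

Robustness alone does not make safe reachability computable. For compact systems with soft guards, in a language with exact constant rates, resets and signed copies, a rational polynomial law can be allowed to be hard precisely when it is benign. A compiler can check this condition. If it holds for all laws, robust safety is semi-decidable. If it fails for one law, robust safety is $\Sigma^0_2$-hard, and no sound and effective proof system establishes all its true instances.

Three cases remain outside the classification: hard guards, laws that are not polynomial (such as saturations), and languages without exact copies. Our hardness proof uses copies throughout, so more laws may be admissible without them.

\appendix
\section{Proofs}\label{sec-proofs}

\begin{proof}[of Prop~\ref{prop-simple}]
We first prove an approximation property. Let $x\to y$ be a transition of $\hs^\delta$, and let $\eta>0$. Then, from every $x'$ close enough to $x$, a simple run of $\hs^{\delta+\eta}$ leads to within $\eta$ of $y$.

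For a jump, use the same mode and offset at $x'$. For a flow $\xi:[0,d]\to\Real^n$, divide $[0,d]$ into $N$ equal intervals, and write $\bar t$ for the midpoint of the interval that contains $t$. On each interval choose a mode and an offset with $\dot\xi(\bar t)=\phi(\xi(\bar t))+u$. Let $\zeta$ start at $x'$ and solve $\dot\zeta=\phi(\zeta)+u$ on that interval.

Let $L$ be a Lipschitz constant for all flow modes on the $1$-neighborhood of the image of $\xi$. As long as $\|\zeta-\xi\|\le1$, we have
\begin{equation}\label{eq-euler}
\|\dot\zeta(t)-\dot\xi(\bar t)\|\le L\|\zeta(t)-\xi(\bar t)\|.
\end{equation}
Gronwall's inequality then gives $\|\zeta-\xi\|\le(\|x'-x\|+\omega_N)e^{Ld}$, where
\[\omega_N=\int_0^d\Bigl(L\|\xi(t)-\xi(\bar t)\|+\|\dot\xi(t)-\dot\xi(\bar t)\|\Bigr)dt.\]
The derivative $\dot\xi$ is continuous on $(0,d)$, and bounded because $F_\delta$ is compact. So $\omega_N\to0$ by bounded convergence. Hence, for large $N$ and $x'$ near $x$, the curve $\zeta$ exists on $[0,d]$ and is uniformly close to $\xi$. By (\ref{eq-euler}), $(\zeta(t),\dot\zeta(t))$ is then within $\eta$ of $(\xi(\bar t),\dot\xi(\bar t))\in F_\delta$. This proves the property.

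\begin{enumerate}
\item Let $X$ be the closure of $\bigcup_{\gamma<2\delta}E_\gamma$. It contains $I_\delta$. By the approximation property, with $\eta<\delta$ arbitrarily small, it is closed under the transitions of $\hs^\delta$. Therefore
\[\overline{E_\delta}\subseteq\Rs(\hs^\delta,I_\delta)\subseteq X\subseteq\overline{E_{2\delta}},\]
and it remains to intersect over $\delta$.

\item By part 1, $x_*\in\Rr(\hs,I)$ exactly when, for every rational $\delta>0$, some simple run of $\hs_0$ satisfies three conditions. It starts at distance less than $\delta$ from $I$. It ends at distance less than $\delta$ from $x_*$. The maximal distance of its flow pairs from $F$, and of its jumps from $G$, is less than $\delta$.

These conditions are open in the initial state, the offsets and the durations. Rational points are dense in a rational polyhedron, so all these data may be taken rational. For rational data the conditions are semi-decidable, because solutions of polynomial differential equations and distances to compact semialgebraic sets are computable. So the statement is $\Pi^0_2$.\qed
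\end{enumerate}
\end{proof}

\begin{proof}[of Lemma~\ref{lem-normal}]
Renumber so that $f_1$ is neither rigid nor contracting.

\emph{Jump laws.} If $\sum_j|\partial_jf_1|>1$ somewhere, then this holds at a rational point $p$. Taking for $\sigma$ the signs of the derivatives at $p$ gives JE. Otherwise the partial derivatives are bounded polynomials, so $f_1$ is affine. Its coefficients have absolute sum exactly $1$, since it is not contracting. At least two are non-zero, since it is not rigid. Taking their signs for $\sigma$ gives JN.

\emph{Flow laws.} Let $\mu=\partial_1f_1+\sum_{j\ge2}|\partial_jf_1|$. If $\mu>0$ somewhere, then $\mu(p)>0$ at a rational point $p$. Taking $\sigma_1=1$, and the signs of the other derivatives at $p$, gives FE.

Assume now that $\mu\le0$ everywhere, and consider the cone $\Gamma=\{w\mid w_1=\|w\|\}$. The derivative of $f_1$ in a direction $w\in\Gamma$ is at most $w_1\mu$. Hence
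\begin{equation}\label{eq-cone}
f_1(z+w)\le f_1(z)\qquad\text{for all }z\text{ and all }w\in\Gamma.
\end{equation}
Since $f_1$ is not contracting, there are $z^0$, $t_0>0$ and $d\in\Gamma$ with $d_1=1$ such that $f_1(z^0+t_0d)\ge f_1(z^0)$. By (\ref{eq-cone}) the polynomial $t\mapsto f_1(z^0+td)$ is constant on $[0,t_0]$, and hence on $\Real$.

For $w\in\Gamma$, consider the polynomial $t\mapsto f_1(z^0+w+td)$. By (\ref{eq-cone}) it is non-increasing, and bounded above by $f_1(z^0+td)=f_1(z^0)$. A non-increasing polynomial that is bounded above is constant. Thus $\sum_jd_j\partial_jf_1$ vanishes on $z^0+\Gamma$. This set has interior points, so the polynomial vanishes everywhere. Now
\[0=\sum_jd_j\partial_jf_1\le\mu\le0,\]
and $|d_j|\le1$, which forces $d_j\partial_jf_1=|\partial_jf_1|$ for all $j\ge2$. In particular $d_j=\pm1$ whenever $f_1$ depends on $z_j$. Put $\sigma_j=d_j$ for these $j$, and $\sigma_j=1$ for the others. Apply the replacement with this $\sigma$ and $p=0$.

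The new $f_1$ is non-decreasing in $z_2,\dots,z_k$, and does not change when the same number is added to all arguments. So $f_1(x,y,\dots,y)=\psi(y-x)$, where $\psi(v)=f_1(0,v,\dots,v)$ is a non-decreasing polynomial with $\psi(0)=0$. Monotonicity also gives
\[\psi(-2\|z\|)\le f_1(z)\le\psi(2\|z\|).\]
As $f_1$ is not constant, neither is $\psi$. Hence $\psi$ is strictly increasing, and FN holds.\qed
\end{proof}

\end{document}
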